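\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Linear growth of circuit complexity for a sum of local random matrices\\ at large local dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The circuit complexity of chaotic Hamiltonian evolution is expected to grow linearly in time.
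We prove such growth for time-independent Hamiltonians built from independent, unitarily invariant, bounded random matrices on pairs of $N$-level systems, in the limit $N\to\infty$ at fixed time and system size.
Gates act on arbitrary pairs and may depend on $H$ in any way.
The fidelity of a $k$-gate circuit with $e^{-iHt}$, or with the evolved thermofield double, is asymptotically at most the weight of words of length at most $k$ in the expansion of the target.
Bounded superpositions of circuits come arbitrarily close to this bound.
For $H=A+B$ on three qudits, with any two spectra that are not point masses, we compute the weight at late times.
The growth rate at each energy is twice the harmonic mean of the imaginary parts of the two self-energies.
On connected graphs of bounded degree with at least two bonds, and for spectra with bounded Cauchy transform such as the semicircle, simulating $e^{-iHt}$ to a small constant error needs at least a constant times volume times $t$ gates, for every $t\geq1$.
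The proofs use Gaussian decoupling and an entropy bound for multilinear maps, with no oracle or complexity assumption.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Let three qudits of dimension $N$ evolve under
\begin{equation}
\label{eq:AB}
H=A+B,
\end{equation}
where $A$ acts on the first two and $B$ on the last two.
How many two-qudit gates does it take to reproduce $e^{-iHt}$?
A number proportional to $t$ is enough (Appendix~\ref{app:upper}).
Brown and Susskind~\cite{BS} conjectured that for a chaotic Hamiltonian nothing shorter will do, so that complexity keeps growing linearly long after local observables have relaxed.
The motivating example is the thermofield double, whose complexity is expected to measure the interior of a black hole~\cite{SS}.

The usual methods do not see this growth.
A few gates saturate the entanglement across any cut.
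Counting does not help either, because two gates already have as many parameters as $H$ and no new parameters enter as time passes.
A lower bound must exclude circuits whose gates are arbitrary functions of $A$ and $B$.

We prove linear growth when $A$ and $B$ are independent random matrices and $N\to\infty$ before $t\to\infty$.
In this limit $A$ and $B$ are freely independent, and their correlators are those of the model solved by Bellitti, Morampudi and Laumann~\cite{BML}.
That solution is written in terms of the propagator $f=1/(z-\Sigma_A-\Sigma_B)$ and two self-energies, with imaginary parts $\Sigma^I_{A,B}(x)=-\im\Sigma_{A,B}(x+i0)$.
We find that the part of the evolution at energy $x$ requires
\begin{equation}
\label{eq:v}
\boxed{\;v(x)=\frac{4\,\Sigma_A^I(x)\,\Sigma_B^I(x)}{\Sigma_A^I(x)+\Sigma_B^I(x)}\;}
\end{equation}
gates per unit time.

Two properties of this rate stand out.
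First, it is sharp: it is necessary for ordinary circuits, and it is both necessary and sufficient if a bounded number of circuits may be superposed.
Second, it measures the part of $A$ that relaxes.
When the limiting spectrum of $H$ has no atoms,
\begin{equation}
\label{eq:sumrule}
\int v(x)\,dx=4\pi\big(\langle A^2\rangle-A_\infty^2\big),
\end{equation}
where $A_\infty^2$ is the late-time value of $\langle A(t)A(0)\rangle$ computed in Ref.~\onlinecite{BML}.

We now make these statements precise, on an arbitrary graph.
Put a qudit on each of the $L$ vertices of a finite simple graph with bond set $\cE$, and let
\begin{equation}
H=\sum_{e\in\cE}A_e .
\end{equation}
The $A_e$ are independent Hermitian random matrices, each acting on the two qudits of $e$ and each with a law invariant under conjugation by $U(N^2)$.
We assume that the spectral distribution of $A_e$ converges in probability to a law $\mu_e$, and that $\|A_e\|\leq K$ with high probability.
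Throughout, ``with high probability'' means with probability tending to one as $N\to\infty$ with all other parameters fixed.

Let $\cH$ be the space of operators on the $L$ qudits, with inner product $\ip XY=\tr X^\dagger Y$ and norm $\|\cdot\|_2$, where $\tr$ is the normalized trace.
It is the state space of two copies of the system, and the identity operator is the maximally entangled state.
Our target is the thermofield double
\begin{equation}
X_{\beta,t}=e^{-(\beta/2+it)H}\big/\|e^{-\beta H/2}\|_2 ,\qquad 0\le\beta<\infty .
\end{equation}
Any circuit for the unitary $e^{-iHt}$ prepares $X_{0,t}$, so lower bounds for the state also hold for the unitary.

A \emph{$k$-gate state} is obtained from the maximally entangled state, together with any number of ancilla qudits in $|0\rangle$, by at most $k$ unitaries.
Each unitary acts on any two qudits, taken from either copy or from the ancillas.
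The ancillas are discarded at the end, so the fidelity of a state $W$ with $X\in\cH$ is $\|\langle X|W\rangle\|^2$, where $\langle X|W\rangle$ is a vector in the ancilla space.
Let $F_{k,d}$ be the largest fidelity with $X_{\beta,t}$ among unit vectors
\begin{equation}
\label{eq:superposition}
W=\sum_{j=1}^d c_jW_j,\qquad |c_j|\leq d,\qquad W_j\ \text{a $k$-gate state}.
\end{equation}
The maximum is taken after $H$ has been sampled.
Ordinary circuits are the case $d=1$.
For general $d$, the state is prepared by $k$ gates whose choice and position are controlled by a $d$-level register, followed by a measurement of that register which succeeds with probability at least $d^{-4}$.

At large $N$ the target can be expanded in products $g_1(A_{e_1})\cdots g_m(A_{e_m})$ of traceless factors, no two of which can be merged.
Products with different $m$ become orthogonal, so the \emph{length} $\ell=m$ has a probability distribution that depends only on the graph, the $\mu_e$, $\beta$ and $t$.
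We write $p_k(\beta,t)$ for the probability that $\ell\leq k$; the formal definition is Eq.~\eqref{eq:pk}.

\begin{theorem}[Optimal fidelity]
\label{thm:fidelity}
Fix the graph, the laws $\mu_e$, and $\beta$, $t$, $k$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For every fixed $d$, with high probability $F_{k,d}\leq p_k(\beta,t)+\epsilon$.
\item[(b)] For some $d$ independent of $N$, with high probability $F_{k,d}\geq p_k(\beta,t)-\epsilon$.
\end{enumerate}
\end{theorem}

For the Hamiltonian~\eqref{eq:AB}, let $\mu_H$ be the limiting spectral distribution and let $\mu_\beta\propto e^{-\beta x}\mu_H$ be the thermal distribution of the energy.
Equation~\eqref{eq:v} defines $v>0$ almost everywhere with respect to the continuous part of $\mu_H$, and we set $v=0$ at atoms.

\begin{theorem}[Growth rate]
\label{thm:rate}
Let $H=A+B$ on three qudits, and suppose that neither $\mu_A$ nor $\mu_B$ is a point mass.
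As $t\to\infty$ at fixed $\beta$, the law of $\ell/t$ converges weakly to the law of $v(x)$ with $x$ drawn from $\mu_\beta$.
\end{theorem}

Together the two theorems locate a threshold for each fidelity $0<F<1$.
If $\mu_\beta(v\leq c)<F$, then for every large $t$, with high probability no circuit of $ct$ gates reaches fidelity $F$.
If $\mu_\beta(v<c)>F$, a bounded superposition of such circuits does reach it.
When $\mu_H$ has no atoms, every positive fidelity therefore needs a number of gates linear in $t$.

In extended systems the bound is also proportional to the volume.

\begin{theorem}[Extended systems]
\label{thm:lattice}
Let the graph be connected, with at least two bonds and with degree at most $\Delta$.
Suppose that $|\int(z-a)^{-1}d\mu_e(a)|\leq K$ for all $e$ and all $\im z>0$, as is the case for GUE bonds.
There is $c>0$, depending only on $K$ and $\Delta$, such that for every $t\geq1$, with high probability every circuit with at most $c|\cE|t$ gates has fidelity at most $1-c$ with $e^{-iHt}$.
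\end{theorem}

Linear growth is well understood for random circuits, where every gate brings new randomness.
It is known at large local dimension~\cite{BCHKP}, for exact complexity~\cite{HFKEY}, and for constant error on qubits~\cite{CHHLMT}; see also Ref.~\onlinecite{Li}.
For Hamiltonians, the standard linear lower bounds count oracle queries~\cite{BACS} or use time-dependent couplings~\cite{HHKL}, and other obstructions to fast-forwarding rest on complexity assumptions~\cite{AA}.
The closest result is that of Lee, Pilatowsky-Cameo and Choi~\cite{LPC}.
They prove that the complexity of a typical product state, evolved by a generic local Hamiltonian, keeps growing for an exponentially long time, but they do not show that the growth is linear.
Their result needs no large-$N$ limit, and ours does not contain it.
As far as we know, the bounds above are the first unconditional ones for a time-independent local Hamiltonian that remain linear in $t$ arbitrarily far beyond the saturation of entanglement.

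Several ingredients come from earlier work.
The large-$N$ limit of locally interacting random matrices is due to Morampudi and Laumann~\cite{ML} and to Charlesworth and Collins~\cite{CC}.
Pollock \emph{et al.}~\cite{Pollock1,Pollock2} described its dynamics as hopping on words, for bonds that square to one.
Decoupling of Gaussian polynomials is classical~\cite{dlPG}.
The idea of bounding a multilinear Gaussian process by adding noise to each of its arguments is Lata{\l}a's~\cite{Latala}, and Aden-Ali~\cite{AdenAli} gave a simpler form of it.
The new step is Proposition~\ref{prop:main}, which matches the gates of an arbitrary circuit to the factors of a word, one at a time.

Section~\ref{sec:exact} proves Theorem~\ref{thm:fidelity} and applies its proof to Floquet circuits.
Section~\ref{sec:late} derives the rate~\eqref{eq:v} and evaluates it in two examples.
Section~\ref{sec:lattice} treats extended systems, and Sec.~\ref{sec:discussion} describes what remains open.

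\section{Exact Analysis of the Fidelity}
\label{sec:exact}

\subsection{Heap representation}
\label{sec:heaps}

A \emph{word} is a finite sequence of bonds.
A \emph{heap} is a word up to exchanges of adjacent letters that are disjoint, meaning that they share no qudit.
Let $\cF$ be the Hilbert space with an orthonormal basis $|w\rangle$ of heaps, and let $\Omega$ be the empty heap.
This is a special case of the Fock spaces of Ref.~\onlinecite{BSp}.
Define
\begin{equation}
a_e^\dagger|w\rangle=|ew\rangle,\qquad \hat S_e=a_e+a_e^\dagger .
\end{equation}
The operator $a_e$ removes a letter $e$ if one can be moved to the front, and gives zero otherwise.

For each $e$, the space $\cF$ splits into half-lines $\{|e^jw\rangle\}_{j\geq0}$ with $a_e|w\rangle=0$.
On each half-line, $\hat S_e$ is multiplication by $x$ in $L^2(\mu_{\rm sc})$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$ and $|e^jw\rangle$ corresponds to its $j$th orthonormal polynomial $P_j$.
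Let $\varphi_e$ be the nondecreasing map that carries $\mu_{\rm sc}$ to $\mu_e$, and set
\begin{equation}
\hat A_e=\varphi_e(\hat S_e),\qquad \hat H=\sum_e\hat A_e,\qquad
\psi_{\beta,t}=\frac{e^{-(\beta/2+it)\hat H}\Omega}{\|e^{-\beta\hat H/2}\Omega\|}.
\end{equation}

A word is \emph{reduced} if any two equal letters are separated by a different letter that shares a qudit with them.
By choosing a representative with the fewest runs, we can write every heap as $w=e_1^{j_1}\cdots e_m^{j_m}$ with $e_1\cdots e_m$ reduced and all $j_i\geq1$.
We call these powers \emph{bricks}.
The bricks on $e$ are the runs of $e$ that remain after all letters disjoint from $e$ are deleted, so they depend only on the heap.
Let $\ell_e(w)$ be their number and $\ell=\sum_e\ell_e$.
We regard both as diagonal operators on $\cF$, and define
\begin{equation}
\label{eq:pk}
p_k(\beta,t)=\|\mathbf 1_{\ell\leq k}\,\psi_{\beta,t}\|^2 .
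\end{equation}

Building a heap brick by brick from the right gives
\begin{equation}
\label{eq:chebyshev}
|w\rangle=P_{j_1}(\hat S_{e_1})\cdots P_{j_m}(\hat S_{e_m})\,\Omega .
\end{equation}
More generally, take a reduced word and bounded functions $g_i$ with $\int g_i\,d\mu_{e_i}=0$.
We call
\begin{equation}
\label{eq:productvector}
g_1(\hat A_{e_1})\cdots g_m(\hat A_{e_m})\,\Omega
\end{equation}
a \emph{product vector}.
Expanding each $g_i\circ\varphi_{e_i}$ in the $P_j$ shows that it has length $m$.
It also shows that two product vectors with the same word have inner product $\prod_i\int\bar g_ig_i'\,d\mu_{e_i}$, and that they are orthogonal if their words are different heaps.

\subsection{Decoupling}
\label{sec:decoupling}

Let $S_e$ be independent GUE matrices on the bonds, with $\E\tr S_e^2=1$.
A \emph{Ginibre matrix} $G$ is an $N^2\times N^2$ matrix of independent centered complex Gaussians of variance $N^{-2}$.
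We use the standard fact that $\|S_e\|$ and $\|G\|$ converge to $2$ in every $L^p$ with $p<\infty$.

For a word $w=e_1\cdots e_D$, not necessarily reduced, let
\begin{equation}
S_w=\;:\!S_{e_1}\cdots S_{e_D}\!:
\end{equation}
where the colons denote Wick ordering of the Gaussian matrix entries.
This depends only on the heap.
For a finitely supported $\xi\in\cF$ we write $S[\xi]=\sum_w\xi_wS_w$.

A Wick word is an average of products of independent matrices.
Take independent Ginibre matrices $G_j$ on the bonds $e_j$.
If $e$ occurs $D_e\geq1$ times in $w$, realize $S_e$ as $(2D_e)^{-1/2}\sum_{j:e_j=e}(G_j+G_j^\dagger)$.
Then $\E[G_j|S]=(2D_{e_j})^{-1/2}S_{e_j}$.
A product of entries of different $G_j$ is already Wick ordered, and the conditional expectation of a Wick product is the Wick product of the conditional expectations (Ref.~\onlinecite{Janson}, Theorem~4.9).
Hence, for any multilinear map $Q$,
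\begin{equation}
\label{eq:decouple}
:\!Q(S_{e_1},\dots,S_{e_D})\!:\;=\prod_e(2D_e)^{D_e/2}\;\E\big[Q(G_1,\dots,G_D)\,\big|\,S\big].
\end{equation}
By Jensen's inequality, the moments of any seminorm of the left side are bounded by those of $Q(G_1,\dots,G_D)$, up to a constant independent of $N$.
We write $G_w=G_1\cdots G_D$.

As a first application we recover the large-$N$ limit of Refs.~\onlinecite{ML,CC} in the form we need.
Write $X\simeq Y$ if $\|X-Y\|_2\to0$ in probability.

\begin{lemma}
\label{lem:wick}
For every noncommutative polynomial $P$, we have $P(S)\simeq S[P(\hat S)\Omega]$, and $\tr P(S)\to\ip{\Omega}{P(\hat S)\Omega}$ in probability.
\end{lemma}

\begin{proof}
Let $\tr_e$ and $\tr_x$ be the normalized partial traces over a bond $e$ and a qudit $x$, regarded as orthogonal projections of $\cH$.
Suppose a word $u$ touches $x$.
Then the law of $G_u$ is invariant under left multiplication by a unitary on $x$.
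If $V$ runs over an orthonormal basis of $N^2$ such unitaries, then $\sum_V\|\tr_x(VG_u)\|_2^2=\|G_u\|_2^2$.
Since $\E\|G_u\|_2^2=1$,
\begin{equation}
\label{eq:partialtrace}
\E\|\tr_xG_u\|_2^2=N^{-2}.
\end{equation}
For deterministic $Y$ we have $\E[S_eYS_e]=\tr_eY$, so Wick's theorem gives
\begin{equation}
S_eS_w=S_{ew}+\sum_{j:\,e_j=e}:\!\tr_e(S_{e_1}\cdots S_{e_{j-1}})\,S_{e_{j+1}}\cdots S_{e_D}\!:\,.
\end{equation}
If $e_1,\dots,e_{j-1}$ are all disjoint from $e$, the $j$th term is $S[a_e|w\rangle]$.
Every other term in the sum is $\simeq0$ by Eqs.~\eqref{eq:decouple} and~\eqref{eq:partialtrace}.
Thus $S_eS[\xi]\simeq S[\hat S_e\xi]$, and the first claim follows by induction on the degree.
The same two equations give $\tr S_w\to0$ for nonempty $w$, which proves the second claim.
\end{proof}

In particular $\tau=\ip{\Omega}{\,\cdot\;\Omega}$ is a trace on the algebra generated by the $\hat S_e$.
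Together with Eq.~\eqref{eq:chebyshev}, the lemma also gives
\begin{equation}
\label{eq:bricks}
S_w\simeq P_{j_1}(S_{e_1})\cdots P_{j_m}(S_{e_m}),\qquad \|S[\xi]\|_2\to\|\xi\| ,
\end{equation}
where the first formula uses the bricks of $w$.

To reach general spectra, couple $A_e$ and $S_e$ by giving them the same Haar eigenvectors, with both lists of eigenvalues in increasing order.
This does not change the law of $H$.

\begin{lemma}
\label{lem:profile}
For every finitely supported $\xi\in\cF$, we have $\|X_{\beta,t}-S[\xi]\|_2\to\|\psi_{\beta,t}-\xi\|$ in probability.
\end{lemma}

\begin{proof}
Choose real polynomials $q_e$, bounded by $K+1$ on $[-3,3]$, that approximate $\varphi_e$ in $L^2(\mu_{\rm sc})$.
Put $H'=\sum_eq_e(S_e)$, $\hat H'=\sum_eq_e(\hat S_e)$ and $u=\beta/2+it$.
Truncating the Taylor series and using Lemma~\ref{lem:wick} gives $\|e^{-uH'}-S[\xi]\|_2\to\|e^{-u\hat H'}\Omega-\xi\|$.

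The quantile functions of the spectra converge, so $\|A_e-q_e(S_e)\|_2\to\|\varphi_e-q_e\|_{L^2(\mu_{\rm sc})}$.
By Duhamel's formula, with high probability $\|e^{-uH}-e^{-uH'}\|_2\leq C\|H-H'\|_2$, where $C$ depends only on $u$, $K$ and $|\cE|$.
As $q_e\to\varphi_e$, the operators $\hat H'$ stay bounded and converge strongly to $\hat H$, so $e^{-u\hat H'}\Omega\to e^{-u\hat H}\Omega$.
This proves the claim for the unnormalized exponentials.
The case $\xi=0$ shows that the normalizations converge as well.
\end{proof}

\subsection{Long words and short circuits}
\label{sec:core}

Let $\M$ be the space of $N^2\times N^2$ matrices, with the normalized inner product and dimension $n=N^4$.
In an orthonormal basis $b_\alpha$ of $\M$, a Ginibre matrix is $n^{-1/2}\sum_\alpha\gamma_\alpha b_\alpha$ with independent standard complex Gaussians $\gamma_\alpha$.

Call a deterministic multilinear map $W:\M^k\to\cH\otimes\cK$ \emph{admissible} if
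\begin{equation}
\|W(U_1,\dots,U_k)\|\leq\|U_1\|\cdots\|U_k\| .
\end{equation}
Here $\cK$ is any finite-dimensional Hilbert space, and the norms on the right are operator norms.
The output of a circuit with fixed gate positions is an admissible function of its gates.
We use no other property of circuits.

\begin{proposition}
\label{prop:main}
If $\ell(w)>k$, then as $N\to\infty$, uniformly over admissible maps $W$,
\begin{equation}
\E\sup_{\|U_i\|\leq1}\big\|\langle S_w|W(U_1,\dots,U_k)\rangle\big\|\longrightarrow0 .
\end{equation}
\end{proposition}

The supremum is a seminorm of $S_w$.
By Eq.~\eqref{eq:decouple} it is therefore enough to prove the proposition with $G_w$ in place of $S_w$.
We first prove an estimate which prevents one gate from following two factors of $G_w$ in different bricks.
We then show that the gates gain nothing by cooperating.
Constants in this subsection may depend on $w$ and $k$, but not on $N$ or $W$.

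\subsubsection{Two factors}

Let $g$ and $g'$ be factors of $G_w$ that belong to different bricks.
Subscripts on $\E$ indicate which variables are averaged.
Define the following functions of the remaining factors:
\begin{equation}
\sigma_g=n\sup_{\|Y\|_2\leq1}\E_g|\ip{G_w}{Y}|^2,\qquad
\sigma_{g,g'}=n\sup_{\|Y\|_2\leq1}\E_{g,g'}|\ip{G_w}{Y}|^2 .
\end{equation}

\begin{lemma}
\label{lem:two}
$\E\sigma_g\leq C$ and $\E\sigma_{g,g'}\leq CN^{-1/2}$.
\end{lemma}

\begin{proof}
If $G_w=X_0gX_1$, then $\sigma_g\leq\|X_0\|^2\|X_1\|^2$, because $\E|\ip gZ|^2\leq\|Z\|_2^2/n$ for every $Z\in\cH$.

Now write $G_w=X_0gXg'X_1$, with $g$ on $e$ and $g'$ on $e'$.
View $X$ as a vector with $L$ output legs and $L$ input legs.
Let $\mathcal R$ consist of the two output legs on $e$ and the two input legs on $e'$.
Averaging over $g$ and $g'$ depolarizes these four legs:
\begin{equation}
\E_{g,g'}|gXg'\rangle\langle gXg'|=n^{-1}\,\mathbf 1_{\mathcal R}\otimes\varrho,\qquad \varrho=\Tr_{\mathcal R}|X\rangle\langle X| .
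\end{equation}
Hence $\sigma_{g,g'}\leq\|X_0\|^2\|X_1\|^2(\Tr\varrho^2)^{1/2}$.

In $\E\Tr\varrho^2$, each Ginibre factor of $X$ has two Wick pairings, which we label $+$ and $-$.
The external legs are paired in the same two ways, with one label on $\mathcal R$ and the other on its complement.
Each wire segment in the circuit diagram of $X$ contributes $N^2$ if its ends have the same label and $N$ otherwise.
If $X$ has $p$ factors, there are $L+2p$ segments and the normalization is $N^{-2L-4p}$.
Therefore
\begin{equation}
\E\Tr\varrho^2=\sum_{\text{labelings}}N^{-\#\{\text{segments whose ends differ}\}} .
\end{equation}
The diagram contains a path from a leg in $\mathcal R$ to a leg outside it.
If $e\neq e'$, follow the line of a qudit in $e\setminus e'$ from output to input.
If $e=e'$, the two bricks are separated by a factor on a bond $\{x,y\}$ with $x\in e$ and $y\notin e$, and this factor joins the line of $x$ to the line of $y$.
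Every labeling thus has a segment whose ends differ, and $\E\Tr\varrho^2\leq2^p/N$.
Since $X_0$, $X$ and $X_1$ are independent, the claim follows.
\end{proof}

\subsubsection{Two Gaussian estimates}

\begin{lemma}
\label{lem:smallball}
Let $J:\M\to\M$ be linear, with $\E\sup_{\|U\|\leq1}|\ip{G}{JU}|\leq\theta$ for a Ginibre matrix $G$.
For $N$ larger than an absolute constant and every $\eta>0$,
\begin{equation}
\Prob\big(\|G\|\leq5,\ \|JG\|_2\leq\eta\big)\geq\tfrac14e^{-Cn\theta^2/\eta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Sudakov's inequality (Ref.~\onlinecite{LT}, Sec.~3.3) says that a set $\mathcal Y\subset\M$ with $\E\sup_{Y\in\mathcal Y}|\ip GY|\leq\theta$ can be covered by at most $e^{Cn\theta^2/\eta^2}$ balls of $\|\cdot\|_2$-radius $\eta$.
After changing $C$, we can therefore split $\{\|U\|\leq3\}$ into $m\leq e^{Cn\theta^2/\eta^2}$ cells whose images under $J$ have diameter at most $\eta$.
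We have $\Prob(\|G\|\leq3)\geq1/2$, so two independent copies $G',G''$ lie in the same cell with probability at least $1/(4m)$.
On that event the Ginibre matrix $(G'-G'')/\sqrt2$ has both required properties.
\end{proof}

The next estimate does not depend on the dimension of the parameter space.
Its proof is the shift argument behind the dual Sudakov inequality~\cite{LT,Latala}.

\begin{lemma}
\label{lem:packing}
Let $\cZ$ be a finite-dimensional Hilbert space, and let $\zeta\in\cZ$ have independent centered complex Gaussian coordinates of variance $1/n$.
Let $\Psi:\cZ\to\M$ be continuous and $\cT\subset\cZ$.
Suppose that every $x\in\cT$ satisfies $\|x\|^2\leq k+1$, $\|\Psi(x)\|_2\leq M$ and
\begin{equation}
\label{eq:stable}
\Prob\big(\|\Psi(x+R\zeta)-\Psi(x)\|_2\leq\eta\big)\geq e^{-\epsilon n}.
\end{equation}
Then
\begin{equation}
\E\sup_{x\in\cT}|\ip{G}{\Psi(x)}|\leq2\eta+M\sqrt{2\epsilon+2(k+1)R^{-2}+n^{-1}} .
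\end{equation}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_m\in\cT$ have images more than $2\eta$ apart.
The sets $B_i=\{z:\|\Psi(z)-\Psi(x_i)\|_2\leq\eta\}$ are disjoint.
The density of $x_i+R\zeta$ with respect to the law of $R\zeta$ has second moment $e^{2n\|x_i\|^2/R^2}$.
By Cauchy--Schwarz,
\begin{equation}
e^{-2\epsilon n}\leq\Prob(x_i+R\zeta\in B_i)^2\leq e^{2n(k+1)/R^2}\,\Prob(R\zeta\in B_i).
\end{equation}
Summing over $i$ gives $\log m\leq2n(\epsilon+(k+1)R^{-2})$.
For a maximal family, every point of $\Psi(\cT)$ is within $2\eta$ of some $\Psi(x_i)$, and $\E\|G\|_2\leq1$.
Each $|\ip G{\Psi(x_i)}|^2$ is exponentially distributed with mean at most $M^2/n$.
Their maximum thus has mean at most $M^2(1+\log m)/n$, which proves the bound.
\end{proof}

\subsubsection{Matching gates to factors}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Choose factors $g_1,\dots,g_{k+1}$ of $G_w$ from $k+1$ different bricks.
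For a linear functional $y\in\cK^*$, put
\begin{equation}
\Phi(y;U_1,\dots,U_k)=y\big(\langle G_w|W(U_1,\dots,U_k)\rangle\big).
\end{equation}
This is linear in each displayed argument and antilinear in each factor of $G_w$.
For $0\leq r\leq k$ define
\begin{equation}
\label{eq:Theta}
\Theta_r=\sup_W\;\E\sup_{y,\phi,U}\Big|\E_{g_1,\dots,g_r}\Phi\big(y;\phi_1(g_1),\dots,\phi_r(g_r),U_{r+1},\dots,U_k\big)\Big| .
\end{equation}
The outer supremum is over admissible maps.
The inner one is over $\|y\|\leq1$, $\|U_i\|\leq1$, and measurable maps $\phi_s:\M\to\M$ with $\|\phi_s(\cdot)\|\leq1$.
It is taken after all factors other than $g_1,\dots,g_r$ have been sampled.
Thus, for $s\leq r$, only gate $s$ is allowed to depend on $g_s$.

We need to show that $\Theta_0\to0$.
We prove $\Theta_r\to0$ by downward induction on $r$.
The same argument gives the case $r=k$ and the inductive step.
Fix $r$ and $W$, write $g=g_{r+1}$, and freeze all factors other than $g_1,\dots,g_{r+1}$.

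\emph{Parameters.}
Write $g_s=n^{-1/2}\sum_\alpha\gamma_{s\alpha}b_\alpha$.
By antilinearity, $\phi_s$ enters Eq.~\eqref{eq:Theta} only through
\begin{equation}
z_s=(z_{s\alpha})_\alpha\in\M^n,\qquad z_{s\alpha}=\E[\bar\gamma_{s\alpha}\phi_s(g_s)] .
\end{equation}
Bessel's inequality gives $\sum_\alpha\|z_{s\alpha}\|_2^2\leq1$.
Let $\cZ=\cK^*\oplus(\M^n)^r\oplus\M^{k-r}$, with components numbered $0,\dots,k$.
For any $x=(y,z_1,\dots,z_r,U_{r+1},\dots,U_k)\in\cZ$, define $\Psi(x)\in\M$ by
\begin{equation}
\label{eq:Psi}
\ip g{\Psi(x)}=n^{-r/2}\sum_{\alpha_1,\dots,\alpha_r}
\Phi(y;z_{1\alpha_1},\dots,z_{r\alpha_r},U_{r+1},\dots,U_k)\Big|_{g_1=b_{\alpha_1},\dots,g_r=b_{\alpha_r}} .
\end{equation}
The map $\Psi$ is multilinear.
Let $\cT\subset\cZ$ be the set of parameters that arise in Eq.~\eqref{eq:Theta}.
The inner supremum there equals $\sup_{x\in\cT}|\ip g{\Psi(x)}|$.
On $\cT$ we have $\|x\|^2\leq k+1$.
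Moreover $\|G_w\|_2$ is at most $\|g\|_2$ times the operator norms of the other factors, so on $\cT$
\begin{equation}
\|\Psi(x)\|_2\leq M:=(\E\|G\|)^r\prod_{\text{frozen }j}\|G_j\| .
\end{equation}
Fix $R\geq1$ and $\eta>0$, and put $R'=1+5R$ and $\eta'=\eta/(k+1)$.
We verify Eq.~\eqref{eq:stable} by adding the noise $R\zeta=R(\zeta_0,\dots,\zeta_k)$ in two stages.

\emph{Noise on the unmatched gates.}
If $r=k$, set $\theta=0$ and skip this stage.
Otherwise let
\begin{equation}
\theta=\max_{i>r}\ \sup_{x\in\cT}\ \E_g\sup_{\|U_i\|\leq1}|\ip g{\Psi(x)}| ,
\end{equation}
where the last supremum varies only component $i$ of $x$.
Choose a maximizer $U_i$ measurably as a function of $g$, with a phase that makes the inner product nonnegative.
This function is an allowed $\phi_{r+1}$ for the admissible map obtained by exchanging arguments $i$ and $r+1$ of $W$.
Hence $\E\theta\leq k\Theta_{r+1}$, which tends to zero by the induction hypothesis.

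The components $\zeta_{r+1},\dots,\zeta_k$ are Ginibre matrices, and we add them one at a time.
Suppose the gates modified so far have norm at most $R'$.
By multilinearity the next increment of $\Psi$ is $J\zeta_i$, where $J$ satisfies the hypothesis of Lemma~\ref{lem:smallball} with $R'^k\theta$ in place of $\theta$.
Apply that lemma successively.
With probability at least
\begin{equation}
\label{eq:stage1}
4^{-k}e^{-C'n\theta^2},\qquad C'=C'(k,R,\eta),
\end{equation}
all modified gates have norm at most $R'$ and $\Psi$ has moved by at most $k\eta'$.

\emph{Noise on the other components.}
Condition on such an outcome, and add the noise to components $0,\dots,r$ simultaneously.
The increment of $\Psi$ is $\sum_IR^{|I|}\Psi_I$, where $I$ runs over nonempty subsets of $\{0,\dots,r\}$ and $\Psi_I$ has $\zeta_s$ in place of component $s$ for each $s\in I$.

To estimate $\E\|\Psi_I\|_2^2=n\,\E|\ip g{\Psi_I}|^2$, use Eq.~\eqref{eq:Psi}.
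For $s\in I$ with $s\geq1$, the entries $\zeta_{s\alpha}$ are independent Ginibre matrices.
Only the terms diagonal in $\alpha_s$ survive the average, and the remaining sum $n^{-1}\sum_{\alpha_s}$ is the same as an average over $g_s$.
For $s\notin I$, the sum over $\alpha_s$ is the original average over $g_s$, which Jensen's inequality moves outside the square.
We obtain
\begin{equation}
\label{eq:PsiI}
\E\|\Psi_I\|_2^2\leq n\,\E\big|\tilde y\big(\langle G_w|\tilde W\rangle\big)\big|^2 .
\end{equation}
Here $\tilde y=\zeta_0$ if $0\in I$, and $\tilde y=y$ otherwise.
In the vector $\tilde W$, argument $s\leq r$ of $W$ is a new independent Ginibre matrix $G_s'$ if $s\in I$, and is $\phi_s(g_s)$ otherwise; the later arguments are the modified gates.
Consequently $\tilde W$ depends neither on $g$ nor on any $g_s$ with $s\in I$, and $\|\tilde W\|\leq R'^k\prod_s\|G'_s\|$.

If $0\notin I$, choose $s\in I$ and average over $g_s$ and $g$ first.
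The right side of Eq.~\eqref{eq:PsiI} is then at most $\E[\sigma_{g_s,g}\|\tilde W\|^2]$.
If $0\in I$, averaging over $\zeta_0$ turns it into $\E\|\langle G_w|\tilde W\rangle\|^2$.
Expanding in an orthonormal basis of $\cK$ bounds this by $n^{-1}\E[\sigma_g\|\tilde W\|^2]$.
In both cases
\begin{equation}
\E\|\Psi_I\|_2^2\leq CR'^{2k}\kappa,\qquad
\kappa=\E_{g_1,\dots,g_r}\Big[\sum_{s\leq r}\sigma_{g_s,g}+n^{-1}\sigma_g\Big].
\end{equation}
The quantity $\kappa$ depends only on the frozen factors, and $\E\kappa\to0$ by Lemma~\ref{lem:two}.

\emph{Conclusion.}
Fix $\delta>0$, and let $D$ be the number of letters of $w$.
With high probability, uniformly in $W$, the frozen factors satisfy $M\leq3^D$, $\theta\leq\delta$ and $\kappa\leq\delta$.
The complementary event contributes $o(1)$ to $\Theta_r$, because $\E M^2$ is bounded.
If $\delta$ is small in terms of $R$ and $\eta$, Markov's inequality shows that the second stage moves $\Psi$ by at most $\eta'$ with probability at least $1/2$.
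Together with Eq.~\eqref{eq:stage1}, this proves Eq.~\eqref{eq:stable} for every $x\in\cT$, with $\epsilon=C'\delta^2+O(1/n)$.
Lemma~\ref{lem:packing} gives
\begin{equation}
\limsup_{N\to\infty}\Theta_r\leq2\eta+3^D\sqrt{2C'\delta^2+2(k+1)R^{-2}} .
\end{equation}
Let $\delta\to0$, and then $R\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Optimal fidelity}

\begin{proof}[Proof of Theorem~\ref{thm:fidelity}]
Truncate $\psi_{\beta,t}$ to finitely many heaps, obtaining $\xi$ with $\|\psi_{\beta,t}-\xi\|<\delta$.
Put $\xi'=\mathbf 1_{\ell\leq k}\xi$, so that $p_k-\delta^2\leq\|\xi'\|^2\leq p_k$.

(a) A state of the form~\eqref{eq:superposition} involves at most $2kd$ ancillas.
The number of choices of gate positions is therefore bounded independently of $N$.
By Proposition~\ref{prop:main}, $\|\langle S[\xi-\xi']|W\rangle\|$ tends to zero in probability, uniformly over all such states.
Lemma~\ref{lem:profile} and Eq.~\eqref{eq:bricks} then give, with high probability,
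\begin{equation}
\|\langle X_{\beta,t}|W\rangle\|\leq\|X_{\beta,t}-S[\xi]\|_2+\|S[\xi']\|_2+\|\langle S[\xi-\xi']|W\rangle\|\leq\sqrt{p_k}+2\delta .
\end{equation}

(b) We may assume $p_k>\delta^2$.
In $S[\xi']$, replace each Wick word by the product of at most $k$ polynomials in Eq.~\eqref{eq:bricks}, and call the result $Y$.
With high probability each factor is a Hermitian matrix of bounded norm, hence a bounded multiple of the sum of two unitaries.
Since $\|Y\|_2\to\|\xi'\|>0$, the vector $Y/\|Y\|_2$ has the form~\eqref{eq:superposition} with $d$ independent of $N$.
By Lemma~\ref{lem:profile} and polarization, its fidelity converges to $|\ip{\psi_{\beta,t}}{\xi'}|^2/\|\xi'\|^2=\|\xi'\|^2$.

Taking $\delta$ small proves both parts.
\end{proof}

Because Proposition~\ref{prop:main} covers every admissible map, part (a) holds in a more generous model.
With a bounded number of ancillas, the circuit may start from any fixed state and may apply fixed unitaries to all of its qudits at no cost, provided these choices do not depend on $H$.

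\subsection{Example: Floquet circuits}

Put one Haar unitary $u_e$ on each bond, independently, and let $X=u_{e_1}\cdots u_{e_m}$ for a fixed reduced word.
Bonds may repeat, and a repeated bond carries the same unitary each time.
Any number of periods of a brickwork Floquet circuit on a chain of at least three qudits has this form.

Write $u_e=e^{iA_e}$, with $\mu_e$ uniform on $[-\pi,\pi]$.
The proof of Lemma~\ref{lem:profile} applies equally to a product of exponentials, with $\psi_{\beta,t}$ replaced by $e^{i\hat A_{e_1}}\cdots e^{i\hat A_{e_m}}\Omega$.
This is a product vector of length exactly $m$.
The proof of Theorem~\ref{thm:fidelity}(a) now shows that the best fidelity of any circuit with fewer than $m$ gates tends to zero in probability.
At large $N$, not even one gate can be saved.

\section{Late Time Growth Rate}
\label{sec:late}

\subsection{General spectra}

We now take two bonds with a common qudit.
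Reduced words alternate between them, so $\hat A$ and $\hat B$ are freely independent and $\mu_H$ is the free convolution of $\mu_A$ and $\mu_B$.
Let $f(z)=\int(z-x)^{-1}d\mu_H(x)$, and define $f_A$ and $f_B$ in the same way.

We use two known facts.
First~\cite{Biane}, there are analytic self-maps $\omega_A,\omega_B$ of the upper half-plane such that
\begin{equation}
\label{eq:subordination}
f=f_A(\omega_A)=f_B(\omega_B),\qquad \omega_A+\omega_B-z=1/f .
\end{equation}
The self-energies of Ref.~\onlinecite{BML} are $\Sigma_A=z-\omega_B$ and $\Sigma_B=z-\omega_A$.
Second (Ref.~\onlinecite{Belinschi}, Theorems~3.3 and~4.1), suppose that neither law is a point mass.
Then $\mu_H$ has finitely many atoms, and its remaining mass lies on an open set $\mathcal O$ where it has a positive analytic density $\rho$.
The functions $\omega_A$ and $\omega_B$ continue analytically across $\mathcal O$.
Their imaginary parts $\Sigma_B^I$ and $\Sigma_A^I$ are both positive there.
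Indeed, Eq.~\eqref{eq:subordination} gives
\begin{equation}
\label{eq:rho}
\pi\rho=|f|^2(\Sigma_A^I+\Sigma_B^I),
\end{equation}
so one of them is positive, and then so is the other, because $\im(1/f_{A,B}(\omega))>\im\omega$ for $\im\omega>0$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{The resolvent in terms of words.}
Following Haagerup~\cite{Haagerup}, put
\begin{equation}
r_A(z)=\frac1{f(z)\,(\omega_A(z)-\hat A)}-1,\qquad r_B(z)=\frac1{f(z)\,(\omega_B(z)-\hat B)}-1 .
\end{equation}
By Eq.~\eqref{eq:subordination} both have mean zero, and $(1+r_A)\,f\,(z-\hat H)\,(1+r_B)=1-r_Ar_B$.
For large $\im z$ they are small, and we obtain
\begin{equation}
\label{eq:resolvent}
(z-\hat H)^{-1}\Omega=f\,(1+r_B)\sum_{m\geq0}(r_Ar_B)^m(1+r_A)\,\Omega .
\end{equation}
Each alternating word appears exactly once, as a product vector.
By analyticity, the components of any fixed length on the two sides agree throughout the upper half-plane, and they extend continuously to $\mathcal O$.

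For $x,y\in\mathcal O$, write $\nu=x-y$ and $[u]=u(x)-\overline{u(y)}$.
Partial fractions give the inner product of two factors:
\begin{equation}
\kappa_A=\tau\big(r_A(y)^\dagger r_A(x)\big)=\frac{[1/f]}{[\omega_A]}-1=\frac{[\omega_B]-\nu}{[\omega_A]} .
\end{equation}
The formula for $\kappa_B$ has $A$ and $B$ exchanged.
It follows that
\begin{equation}
\label{eq:kappa}
1-\kappa_A\kappa_B=\nu h,\qquad (1+\kappa_A)(1+\kappa_B)=[1/f]\,h,\qquad h=\frac{[1/f]}{[\omega_A][\omega_B]} .
\end{equation}
The function $h$ is smooth and nonzero on $\mathcal O\times\mathcal O$, with $h(x,x)=-2i/v(x)$.
Since $\kappa_A\kappa_B=1$ on the diagonal, Cauchy--Schwarz gives $|\kappa_A\kappa_B|\leq1$ everywhere.

\emph{Wave packets.}
Let $\phi$ be smooth with compact support in $\mathcal O$, and put $\check\phi(u)=\frac1{2\pi}\int\phi(x)e^{iux}dx$.
Then $\phi(\hat H)e^{-it\hat H}\Omega=\int\check\phi(u-t)e^{-iu\hat H}\Omega\,du$.
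The part with $u<0$ tends to zero in norm as $t\to\infty$, and the remainder is
\begin{equation}
\chi_t=\lim_{\delta\downarrow0}\frac i{2\pi}\int dx\,\phi(x)e^{-itx}\,(x+i\delta-\hat H)^{-1}\Omega .
\end{equation}
Fix $s>0$ and set $q=e^{-s/t}$.
Summing over the words in Eq.~\eqref{eq:resolvent} gives
\begin{equation}
\label{eq:generating}
\ip{\chi_t}{q^\ell\chi_t}=\iint\frac{dx\,dy}{4\pi^2}\,e^{-it\nu}\,\phi(x)f(x)\overline{\phi(y)f(y)}\;
\frac{(1+q\kappa_A)(1+q\kappa_B)}{1-q^2\kappa_A\kappa_B}.
\end{equation}

The modulus of the denominator is at least $1-q^2$, and also at least $|1-\kappa_A\kappa_B|/2$.
It is therefore at least a constant times $t^{-1}+|\nu|$ on the support of the integrand.
So the coefficient of $e^{-it\nu}$ is $O((t^{-1}+|\nu|)^{-1})$, and its $\nu$-derivative at fixed $x$ is $O((t^{-1}+|\nu|)^{-2})$.
One integration by parts shows that the region $|\nu|>M/t$ contributes $O(1/M)$, uniformly for large $t$.

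In the remaining region put $\nu=u/t$.
By Eq.~\eqref{eq:kappa}, $t$ times the denominator converges to $2s+uh(x,x)=h(x,x)(u+isv(x))$.
Also $|f|^2[1/f]=2\pi i\rho$ on the diagonal.
Letting $t\to\infty$ by dominated convergence, and then $M\to\infty$, we find
\begin{equation}
\label{eq:laplace}
\lim_{t\to\infty}\ip{\chi_t}{e^{-s\ell/t}\chi_t}
=\int dx\,|\phi|^2\rho\;\lim_{M\to\infty}\frac i{2\pi}\int_{-M}^M\frac{e^{-iu}\,du}{u+isv(x)}
=\int dx\,|\phi(x)|^2\rho(x)\,e^{-sv(x)} .
\end{equation}

\emph{The thermal state.}
Since $\|e^{-s\ell/t}\|\leq1$, the limit~\eqref{eq:laplace} extends by approximation to the vectors $\phi(\hat H)e^{-it\hat H}\Omega$ with any $\phi\in L^2(\mathcal O,\rho\,dx)$.
This covers the continuous spectral part of $\psi_{\beta,t}$.
The part that belongs to the atoms stays in a compact subset of $\cF$, on which $e^{-s\ell/t}\to1$ uniformly.
It contributes its full weight, and its cross terms with the continuous part vanish in the limit.
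Hence $\ip{\psi_{\beta,t}}{e^{-s\ell/t}\psi_{\beta,t}}\to\int e^{-sv}d\mu_\beta$ for every $s>0$.
Convergence of Laplace transforms implies weak convergence.
\end{proof}

\subsection{Relation to the relaxing part of $A$}

The terms of length zero and one in Eq.~\eqref{eq:resolvent} give $\tau(g(\hat A)(z-\hat H)^{-1})=\int g(a)(\omega_A-a)^{-1}d\mu_A(a)$.
Taking imaginary parts, we see that the distribution of $A$ at energy $x\in\mathcal O$ is
\begin{equation}
\frac{\Sigma_B^I(x)}{\pi\rho(x)}\,\frac{d\mu_A(a)}{|\omega_A(x)-a|^2}.
\end{equation}
In this distribution $|\omega_A-a|^2$ has mean $\Sigma_B^I/(\pi\rho)$, and $\omega_A-a$ has mean $\bar f\,\Sigma_B^I/(\pi\rho)$.
Using Eq.~\eqref{eq:rho}, we find that its variance $\Var_xA$ satisfies
\begin{equation}
v(x)=4\pi\rho(x)\Var_xA .
\end{equation}
The constant $A_\infty^2$ of Ref.~\onlinecite{BML} is the $\rho$-average of the squared mean of the same distribution.
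If $\mu_H$ has no atoms, it follows that $\int\rho\Var_xA\,dx=\langle A^2\rangle-A_\infty^2$, which proves Eq.~\eqref{eq:sumrule}.

\subsection{Example: Gaussian and binary spectra}

For GUE matrices with variances $\lambda$ and $1-\lambda$, the self-energies are $\Sigma_A=\lambda f$ and $\Sigma_B=(1-\lambda)f$.
The rate is
\begin{equation}
v(x)=2\lambda(1-\lambda)\sqrt{4-x^2}.
\end{equation}
At infinite temperature, write the number of gates per unit time as $c=4\lambda(1-\lambda)\sin\vartheta$ with $0\leq\vartheta\leq\pi/2$.
The fidelity bound becomes
\begin{equation}
\lim_{t\to\infty}p_{\lfloor ct\rfloor}(0,t)=\frac2\pi\big(\vartheta-\sin\vartheta\cos\vartheta\big).
\end{equation}
It grows as $c^3$ for small $c$ and reaches one at $c=4\lambda(1-\lambda)$.
At low temperature $\mu_\beta$ concentrates within $O(1/\beta)$ of the band edge, so the typical rate decreases as $\beta^{-1/2}$.

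If $A$ and $B$ have eigenvalues $\pm1$ with equal weights, then $1/f=\sqrt{z^2-4}$ and $v(x)=\sqrt{4-x^2}$.
This gives an independent check.
In this case the words form a line on which $\hat H$ is nearest-neighbor hopping~\cite{Pollock1}, and $\sqrt{4-x^2}$ is its group velocity.

\section{Extended Systems}
\label{sec:lattice}

On a general graph we have no closed form like Eq.~\eqref{eq:resolvent}.
We instead count bricks by marking one of them with an auxiliary semicircular variable.
Throughout this section we assume the hypotheses of Theorem~\ref{thm:lattice}, write $\psi_t=e^{-it\hat H}\Omega$, and set
\begin{equation}
m(t)^2=|\cE|^{-1}\ip{\psi_t}{\ell\,\psi_t}.
\end{equation}

\subsection{Marking a brick}

Fix a bond $e$, and add to the alphabet a letter $\star$ on the same two qudits.
Section~\ref{sec:heaps} and Lemma~\ref{lem:wick} apply without change, so $\tau$ is a trace on the enlarged algebra.
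Let $\cB$ be the von Neumann algebra generated by the $\hat S_{e'}$ with $e'$ disjoint from $e$, and let $E_\cB$ be the trace-preserving conditional expectation onto it.
For $X,Y$ in the von Neumann algebra of the original letters,
\begin{equation}
\label{eq:star}
\tau(X\hat S_\star Y\hat S_\star)=\tau\big(XE_\cB(Y)\big).
\end{equation}
To check this, take $X^\dagger\Omega=|u\rangle$ and $Y\Omega=|w\rangle$ as in Eq.~\eqref{eq:chebyshev}.
The left side is $\langle\star u|w\star\rangle$.
Both sides are one if $u=w$ and all letters of $w$ are disjoint from $e$, and both vanish otherwise.

For a polynomial $g$, define
\begin{equation}
(Tg)(a)=\int\frac{g(a)-g(b)}{a-b}\,d\mu_e(b),\qquad\text{so that}\qquad T(ag)=a\,Tg+\int g\,d\mu_e .
\end{equation}
By hypothesis $\mu_e$ has a density $\rho_e\leq K/\pi$, and the principal value of $\int\rho_e(b)(a-b)^{-1}db$ is bounded by $K$.
The singular integral with kernel $(a-b)^{-1}$ has norm $\pi$ on $L^2(\mathbb R)$.
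Bounding the two terms of $Tg$ separately gives $\|Tg\|_{L^2(\mu_e)}\leq2K\|g\|_{L^2(\mu_e)}$.

We define two linear maps $\partial$ and $\partial'$ on product vectors~\eqref{eq:productvector} with polynomial factors.
Each is a sum over the factors on $e$, in which that one factor is replaced according to
\begin{equation}
\partial:\ g(\hat A_e)\mapsto(Tg)(\hat A_e)\,\hat S_\star,\qquad\quad
\partial':\ g(\hat A_e)\mapsto[\hat S_\star,g(\hat A_e)] .
\end{equation}
The second map is a version of Voiculescu's liberation derivation~\cite{Voiculescu}.
For either map, the words produced are reduced.
Each of them determines the original heap, the brick that was marked and, for $\partial'$, the side on which $\star$ was inserted.
The terms are therefore orthogonal, and
\begin{equation}
\label{eq:norms}
\|\partial\chi\|^2\leq4K^2\ip\chi{\ell_e\chi},\qquad\|\partial'\chi\|^2=2\ip\chi{\ell_e\chi}.
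\end{equation}

Let $\Pi_e=1-a_e^\dagger a_e$ project onto heaps that cannot begin with $e$.
If $\chi$ is a product vector whose word cannot begin with $e'$, then for every polynomial $g$
\begin{equation}
\partial\big(g(\hat A_{e'})\chi\big)=g(\hat A_{e'})\,\partial\chi+\delta_{ee'}(Tg)(\hat A_e)\hat S_\star\chi .
\end{equation}
For $g$ of mean zero this is the definition, and for constant $g$ it is trivial.
The analogous formula holds for $\partial'$.
Applying these formulas to $g(a)$ and to $ag(a)$, and summing over $e'$, gives
\begin{equation}
\label{eq:commutators}
\partial\hat H-\hat H\partial=\hat S_\star\Pi_e,\qquad\partial'\hat H-\hat H\partial'=[\hat S_\star,\hat A_e].
\end{equation}

The vector $\hat H^j\Omega$ has length at most $j$, so each of the maps $Q=\ell,\partial,\partial'$ may be applied term by term to the Taylor series of $\psi_t$.
All three annihilate $\Omega$, and hence
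\begin{equation}
\label{eq:duhamel}
Q\psi_t=-i\int_0^te^{-i(t-u)\hat H}(Q\hat H-\hat HQ)\,\psi_u\,du .
\end{equation}
Two consequences are immediate.
On each half-line of Sec.~\ref{sec:heaps}, $\ell$ is a constant plus a projection, so $\|[\ell,\hat A_e]\|\leq K$.
Thus
\begin{equation}
\label{eq:upper}
\|\ell\psi_t\|\leq K|\cE|t,\qquad m(t)^2\leq Kt .
\end{equation}
Taking $Q=\partial'$ gives
\begin{equation}
\sqrt{2\ip{\psi_t}{\ell_e\psi_t}}=\Big\|\int_0^te^{iu\hat H}[\hat S_\star,\hat A_e]e^{-iu\hat H}\Omega\,du\Big\| .
\end{equation}
Because $\tau$ is a trace, this norm is unchanged when the interval of integration is shifted, so it is subadditive in $t$.
Minkowski's inequality for the sum over bonds yields
\begin{equation}
\label{eq:subadditive}
m(t+u)\leq m(t)+m(u).
\end{equation}

\subsection{Frequency space bound}

\begin{lemma}
\label{lem:abel}
There is $c_0=c_0(K,\Delta)>0$ such that $\int_0^\infty e^{-2\eta t}m(t)^2\,dt\geq c_0\eta^{-2}$ for all $0<\eta\leq1$.
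\end{lemma}

\begin{proof}
Fix $e$, and define
\begin{equation}
R_x=(x+i\eta-\hat H)^{-1},\qquad\chi_x=\sqrt{\eta/\pi}\,R_x\Omega,\qquad\Gamma_x=(\eta/\pi)E_\cB(R_x^\dagger R_x).
\end{equation}
Then $\int\|\chi_x\|^2dx=1$, and $\ip{\chi_x}{Y\chi_x}=\tau(Y\Gamma_x)$ for $Y\in\cB$.
The projection $\Pi_e$ commutes with $\cB$.
Hence there is $\Gamma'_x\in\cB$ with $0\leq\Gamma'_x\leq\Gamma_x$ and $\ip{\Pi_e\chi_x}{Y\Pi_e\chi_x}=\tau(Y\Gamma'_x)$ for $Y\in\cB$.

By Eqs.~\eqref{eq:commutators} and~\eqref{eq:duhamel}, $-i\int_0^\infty e^{ixt-\eta t}\partial\psi_t\,dt=R_x\hat S_\star\Pi_eR_x\Omega$.
Plancherel's theorem and Eq.~\eqref{eq:star} give
\begin{equation}
\label{eq:plancherel}
\int_0^\infty e^{-2\eta t}\|\partial\psi_t\|^2dt
=\frac1{2\pi}\int\|R_x\hat S_\star\Pi_eR_x\Omega\|^2dx
=\frac\pi{2\eta^2}\int\tau(\Gamma_x\Gamma'_x)\,dx
\geq\frac\pi{2\eta^2}\int\tau(\Gamma_x'^2)\,dx .
\end{equation}

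Call $e$ \emph{good} if $\int\tau(\Gamma'_x)\,dx=\int\|\Pi_e\chi_x\|^2dx$ is at least $1/2$.
If $e\neq e'$ share a qudit, no heap can begin with both, so $\Pi_e+\Pi_{e'}\geq1$ and one of the two is good.
The other bonds are thus pairwise disjoint.
Each of them touches a good bond, and a good bond touches at most two of them.
At least a third of all bonds are therefore good.

Next we confine the $x$ integral to a window whose width does not grow with the volume.
Let $\hat H_\cB$ be the sum of the $\hat A_{e'}$ with $e'$ disjoint from $e$, and let $\mathcal P_x\in\cB$ be its spectral projection onto $[x-\Lambda,x+\Lambda]$.
Then $\int\tau(\mathcal P_x)\,dx=2\Lambda$.
Since $\tau$ is a trace, $\tau(g_1(\hat H)g_2(\hat H_\cB))$ defines a joint probability law for two energies $E$ and $E'$.
In this law $(E-E')^2$ has mean $\tau((\hat H-\hat H_\cB)^2)\leq(2\Delta K)^2$.
The integral $\int\tau((1-\mathcal P_x)\Gamma_x)\,dx$ is the probability that $|E-E'+\eta Z|>\Lambda$, where $Z$ is an independent standard Cauchy variable.
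We choose $\Lambda=\Lambda(K,\Delta)$ so that this is at most $1/4$ for all $\eta\leq1$.

For a good bond it follows that $\int\tau(\mathcal P_x\Gamma'_x)\,dx\geq1/4$.
By Cauchy--Schwarz, $\int\tau(\Gamma_x'^2)\,dx\geq1/(32\Lambda)$.
Insert this in Eq.~\eqref{eq:plancherel}, use Eq.~\eqref{eq:norms}, and sum over the good bonds.
\end{proof}

\subsection{Real time bound}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Fix $t\geq1$.
Equations~\eqref{eq:upper} and~\eqref{eq:subadditive} give $m(u)\leq(u/t)\,m(t)+\sqrt{Kt}$ for all $u\geq0$.
With Lemma~\ref{lem:abel} this implies
\begin{equation}
\frac{c_0}{\eta^2}\leq\frac{m(t)^2}{2t^2\eta^3}+\frac{Kt}\eta .
\end{equation}
We may assume $c_0\leq K$.
Choosing $\eta=c_0/(2Kt)$ gives $m(t)^2\geq c_1t$, with $c_1=c_0^2/(2K)$.
So $\ell$ has mean at least $c_1|\cE|t$, and by Eq.~\eqref{eq:upper} its second moment is at most $(K|\cE|t)^2$.
The Paley--Zygmund inequality gives
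\begin{equation}
p_k(0,t)\leq1-\frac{c_1^2}{4K^2}\qquad\text{for }k\leq\tfrac12c_1|\cE|t .
\end{equation}
Theorem~\ref{thm:fidelity}(a) completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

At large $N$, Theorem~\ref{thm:fidelity} replaces an optimization over circuits by the distribution of a single observable, the length.
A related observable, the chord number of the double-scaled SYK model, has been identified with the length of a wormhole and with Krylov complexity~\cite{Lin,RSSS}.
For GUE bonds our letters are chords of this kind.
The theorem says that their number gives the gate count, for bounded superpositions of circuits, once consecutive chords on the same bond are merged.

The limit $N\to\infty$ comes first in all of our statements.
We have not estimated how large $N$ must be in terms of $t$.
The results therefore say nothing about qubits, or about growth up to times comparable with the Hilbert space dimension, which is part of the full Brown--Susskind conjecture.
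It also matters that a gate has the same size as a term of $H$, since the proof of Proposition~\ref{prop:main} uses the same dimension $n$ for both.

Three questions remain open even at large $N$.
For ordinary circuits, Appendix~\ref{app:upper} matches our lower bound at $\beta=0$ only up to a constant factor, and we do not know whether they can attain the rate~\eqref{eq:v}.
On lattices we expect $\ell$ to concentrate, which would turn Theorem~\ref{thm:lattice} into a sharp threshold.
Finally, Lemma~\ref{lem:two} uses the maximal entanglement of the initial state, so evolution from a product state needs a different estimate.

\appendix

\section{Upper bound for ordinary circuits}
\label{app:upper}

Suppose that $H/\alpha=\langle0|V|0\rangle$ for a unitary $V$ with a fixed number of ancilla qubits.
Low and Chuang~\cite{LC} implement $e^{-iHt}$ to error $\epsilon$ with $O(\alpha t+\log(1/\epsilon))$ uses of controlled $V^{\pm1}$ and a proportional number of gates on ancilla qubits.
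Here $H=\frac K2\sum_e(u_e+u_e^\dagger)$ with $u_e=e^{i\arccos(A_e/K)}$.
So $V$ can be built from the controlled $u_e^{\pm1}$, with $\alpha=K|\cE|$.
We store each qubit in an ancilla qudit.

A controlled $u_e$ acts on three qudits, but it costs at most seven two-qudit gates.
Two gates change to the eigenbasis of $u_e$ and back.
Label the eigenvalues $\lambda(x,y)$ by $x,y\in\mathbb Z_N$, and choose phases $\lambda_0(y)$ with $\lambda_0(y)^N=\prod_x\lambda(x,y)$.
Then there are phases $\lambda_1$ with $\lambda(x,y)=\lambda_0(y)\lambda_1(x+1,y)/\lambda_1(x,y)$.
Apply in turn $\lambda_1^{-1}$, a controlled shift of $x$, $\lambda_1$, the controlled inverse shift, and the controlled $\lambda_0$.

Hence $e^{-iHt}$ can be implemented to error $\epsilon$ with at most $C(1+t)$ two-qudit gates, where $C$ depends on the graph, $K$ and $\epsilon$, but not on $N$.

\end{document}
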